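# How Many Layers for $N$ Harmonics? The Squared-Modulus Scattering Transform Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find out how much of a pitched sound survives in its time-averaged scattering coefficients, we study tones with $N$ harmonics in a squared-modulus network. The wavelet is fixed and analytic, and its passband is a bounded interval away from zero. First, we show that if the subbands tile the frequency axis, the full network retains exactly $N$ of the $2N$ real parameters of the tone. Secondly, we prove that any overlap between subbands produces, as $N$ grows, a sharp transition at depth $\kappa\log_2N$, where $\kappa$ is defined by counting paths. Below it, the network retains a vanishing fraction of the parameters. Above it, the network retains all but a bounded number. Thirdly, if the wavelet has zero phase and neighboring subbands overlap by more than half in log-frequency, then, above the transition, the coefficients of almost every tone determine all its harmonics beyond a fixed index, up to delay, phase shift, and time reversal.

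## I. Introduction

The ear resolves the lowest harmonics of a pitched sound one by one. Higher harmonics crowd into common critical bands, so that $N$ harmonics yield only about $\log N$ band energies. The remaining information lies in the beats within each band. The scattering transform [3], [4] measures these beats with a second filterbank, then the beats between beats, and so on, before averaging everything over time.

Lostanlen, Cohen-Hadria, and Bello [1] studied this process with the squared modulus as activation, following [5]. They observed that two layers describe only pairwise interference, and proved that a Shannon network falls silent after about $\log_2N$ layers. A precursor [2] proposed that these layers characterize the amplitudes of the harmonics. Yet the depth at which a network falls silent does not tell us what it has retained. Do the coefficients determine the tone, and how many layers does that take?

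Much of the theory of scattering depth concerns the decay of energy [3], [6]–[8], which does not settle this question. Uniqueness theorems in wavelet phase retrieval [9] start from the whole scalogram, before averaging. The same is true of short-time Fourier phase retrieval, where overlap between windows is known to give generic uniqueness [10]. Andén and Mallat [4] count scattering coefficients and reconstruct sounds numerically. Häberle and Bölcskei [11] measure the capacity of a network by the linear span of its features, whereas identification depends on the level sets of the feature map.

This article answers both questions for squared-modulus networks with bandlimited wavelets, under the overlap conditions stated below. Identification is impossible while the coefficients are outnumbered by the unknowns. We prove that, to leading order in depth, an overlapping filterbank faces no other obstruction, apart from symmetries, a bounded number of low harmonics, and a finite ambiguity. More overlap and a zero-phase wavelet remove the finite ambiguity.

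Our proofs exploit the classical ambiguity of phase retrieval, namely the exchange of roots between spectral factors [12], [13]. We use it as a symmetry that forces general position, in the spirit of Harris's uniform position principle [14].

## II. Recursive interferometry of periodic tones

After rescaling time, a tone with $N$ harmonics is a real signal
$$y(t)=\sum_{0<|k|\le N}c_k\,e^{\mathrm ikt},\qquad c_{-k}=\overline{c_k}.$$
It has $2N$ real parameters, and "almost every" refers to Lebesgue measure on them.

Let $Q\ge1$ be the number of filters per octave and put $q=2^{1/Q}$. We assume throughout that the set where $\widehat\psi\ne0$ is an interval $(a,b)$ or $[a,b)$, with $0<a<b<\infty$. For $j\in\mathbb Z$, the wavelet $\psi_j$ multiplies $c_k$ by $\widehat\psi(k/q^j)$. Its *subband* is the interval of integers
$$B_j=\{k\ge1:\widehat\psi(k/q^j)\neq0\}.$$
A path $p=(j_1,\dots,j_m)$ has depth $|p|=m$. Starting from $\mathbf U_\varnothing y=y$, we set
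$$\mathbf U_{(p,j)}y=|\mathbf U_py*\psi_j|^2,\qquad \mathbf S_py=\frac1{2\pi}\int_0^{2\pi}\mathbf U_py(t)\,\mathrm dt .$$
A subband holding $w$ harmonics produces a signal with $w-1$ harmonics and a mean. Hence only finitely many paths are *active*, meaning that $\mathbf S_p$ is not identically zero. We keep all of them. If $b\le2a$, they automatically have decreasing frequencies.

The coefficients are invariant to delay and phase shift:
$$c_k\longmapsto e^{\mathrm i(\varphi+kt_0)}c_k\qquad(k\ge1).\tag{1}$$
If $\widehat\psi$ is real, they are also invariant to time reversal, $c_k\mapsto c_{-k}$.

We define the *capacity* $r(N,m)$ as the maximal Jacobian rank of the polynomial map $y\mapsto(\mathbf S_py)_{1\le|p|\le m}$, with $r(0,m)=r(N,0)=0$. Near almost every tone, the tones with the same coefficients form a manifold of dimension $2N-r(N,m)$.

## III. Adjacent subbands: half of the parameters are lost

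We begin with filterbanks without overlap, which include the Shannon filterbank of [1].

**Theorem III.1.** *Suppose that the passband is $[a,qa)$. Then there are exactly $N$ active paths of positive depth, and their coefficients are algebraically independent. In particular, $r(N,m)\le N$, with equality at full depth. For the passband $[1,2)$, $Q=1$, and $N=2^J-1$,*
$$r(N,m)=\sum_{i=1}^m\binom Ji .$$

Thus, however deep the network, almost every tone belongs to an $N$-dimensional family of tones that it cannot tell apart. All three theorems of this article are proven in the Appendices.

## IV. Overlapping subbands: a sharp transition in depth

Now let $b>qa$. Up to rounding, the subband $B_j$ turns a bandwidth $x$ into
$$W_j(x)=\max\big(0,\ \min(x,bq^j)-aq^j\big).$$
Put $W_p=W_{j_m}\circ\dots\circ W_{j_1}$. Let $Z(m,\ell)$ be the number of paths of depth $m$ such that $W_p(aq^\ell)\ge a$. These paths shrink the bandwidth by a factor of at most $q^\ell$. Define
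$$\kappa=Q\,\inf\Big\{\frac m\ell\ :\ m,\ell\in\mathbb Z_{\ge1},\ Z(m,\ell)>q^\ell\Big\}.\tag{2}$$
This number depends only on $Q$ and $b/a$.

**Theorem IV.1.** *Suppose that $b>qa$. Then $0<\kappa<\infty$, and there are constants $D$ and $k_0$, depending only on the filterbank, with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $N$:*

1. *If $m\le(\kappa-\varepsilon)\log_2N$, then $r(N,m)\le N^{1-\delta}$.*
2. *If $m\ge(\kappa+\varepsilon)\log_2N$, then $r(N,m)\ge2N-D$.*
3. *In the latter case, for almost every tone $y$, the tones with $N$ harmonics that share its coefficients up to depth $m$ have only finitely many distinct spectra $(c_k)_{k_0\le k\le N}$, modulo (1).*

The overlap may be arbitrarily small, and the values of $\widehat\psi$ within its passband are arbitrary. Some low harmonics must in general be excluded. For example, if $b\le2a$, the fundamental shares no subband with another harmonic, so its phase is invisible.

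As an illustration, not used in the proofs, take $Q=1$ and $b=4a$, as for an analytic Meyer wavelet. Only the bandwidths $2^ja$ and $3\cdot2^ja$ occur. Weighting each unit decrease of $j$ by $z$ gives a $2\times2$ transfer matrix, whose positive eigenvalue $\mu(z)$ solves $(1-z)\mu^2-z(2-z)\mu-z=0$. The usual large-deviation count then gives
$$\kappa=\max_{1/2<z<1}\frac{\log 2z}{\log\mu(z)}\approx0.275 .$$

Statement 2 extends to every activation $\sigma(|z|^2)$ with $\sigma$ real-analytic on $[0,\infty)$, $\sigma(0)=0$, and $\sigma'(0)\ne0$. An example is the smoothed modulus $\sqrt{\eta^2+|z|^2}-\eta$ with $\eta>0$. Indeed, the coefficient of an active path is then real-analytic in $y$, and its lowest-order Taylor term is a nonzero multiple of $\mathbf S_p$. A nonzero Jacobian minor therefore remains nonzero almost everywhere.

## V. Beyond finite ambiguity: unique recovery

A finite ambiguity could still be very large, since $\mathbf S_p$ has degree $2^{|p|}$. It disappears when the two neighbors of each subband overlap one another.

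**Theorem V.1.** *Suppose that $b>q^2a$ and that $\widehat\psi$ is real. There is a constant $k_*$, depending only on the filterbank, with the following property. Let $\varepsilon>0$, let $N$ be large enough, and let $m\ge(\kappa+\varepsilon)\log_2N$. For almost every tone $y$, every tone with $N$ harmonics that shares its coefficients up to depth $m$ has the same spectrum $(c_k)_{k_*\le k\le N}$, modulo (1) and time reversal.*

By Theorem IV.1, no smaller constant can replace $\kappa$. Only $y$ is assumed to be typical: the competing tone is arbitrary.

## VI. Conclusion

We have determined, to leading order, the depth at which a squared-modulus scattering network with overlapping bandlimited filters captures all but boundedly many parameters of a typical harmonic tone. Without overlap, half of the parameters are lost at every depth. With more than half overlap and a zero-phase wavelet, the upper harmonics are unique up to the symmetries of the network.

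These results concern exact coefficients and give no bound on sensitivity to noise. We leave open the case of the unsmoothed modulus, as well as uniqueness when $qa<b\le q^2a$.

## Appendix A: root exchanges and proof of Theorem III.1

**Conventions.** We treat $c_k$ and $c_{-k}$ as independent complex variables, and "harmonic $k$" means both. Each $\mathbf S_p$ is then a homogeneous polynomial of degree $2^{|p|}$. It is invariant under the torus $\mathbb T$ of maps $c_{\pm k}\mapsto(\zeta\tau^k)^{\pm1}c_{\pm k}$, with $\zeta,\tau\in\mathbb C^*$.

Fix a countable, algebraically closed field $\Bbbk\subset\mathbb C$ that is stable under conjugation and contains all filter values. Write $\langle x\rangle$ for the algebraic closure of $\Bbbk(x)$ in $\mathbb C$. A tuple is *generic* if it is algebraically independent over $\Bbbk$. Almost every real tone is generic. We use three standard facts.

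- At a generic point, the Jacobian rank of a family of polynomials over $\Bbbk$ is maximal, and equals the transcendence degree of their values.
- Two generic tuples of equal length are related by an automorphism of $\mathbb C$ fixing $\Bbbk$.
- If $(x,x')$ is algebraically independent over an algebraically closed field $F$, the algebraic closures of $F(x)$ and $F(x')$ meet in $F$. A linear subspace defined over both is thus defined over $F$.

**One subband.** Suppose that a subband holds $w=d+1$ harmonics of a generic signal. Let $x_0,\dots,x_d$ be the filtered positive-frequency coefficients, and $x_0^*,\dots,x_d^*$ their formal conjugates. With $z=e^{\mathrm it}$, the squared modulus is
$$u=PP^*=\sum_{|\ell|\le d}u_\ell z^\ell,\qquad P=\sum_ix_iz^i,\quad P^*=\sum_ix_i^*z^{-i}.$$
Up to phase, such a factorization amounts to a *split*: a choice of the set $I$ of $d$ roots of $P^*$ among the roots $z_1,\dots,z_{2d}$ of $u$. Since $P$ and $P^*$ have no common root, the differential of $(P,P^*)\mapsto u$ has only the phase direction $(P,-P^*)$ as its kernel. It is therefore onto, and $u$ is generic.

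The coefficients of depth at most $m+1$ issued from this subband are $u_0$ and $(\mathbf S_pu)_{1\le|p|\le m}$. Their rank is
$$\varrho=1+r(w-1,m).$$
Let $K$ be the kernel of their differential with respect to $u$. It has dimension $2w-1-\varrho$, does not depend on the split, and does not contain $u$.

*Proof of Theorem III.1.* Put $w_j=|B_j\cap[1,n]|$. The subbands are disjoint, so
$$r(n,m+1)=\sum_{w_j\ge1}\big(1+r(w_j-1,m)\big).$$
The number of active paths obeys the same recursion. By induction on $n$, both equal $\sum_jw_j=n$ at full depth. When $w_j=2^j$ for $0\le j<J$, the recursion gives the binomial sum. ∎

**Lemma 1.** *Freeze $L\ge1$ consecutive harmonics at either end of the subband, leaving $h=w-L\ge1$ free. The rank of the coefficients with respect to the free harmonics is at least $\min(\varrho,2h-1)$. It equals $2h$ if $\varrho>2h$, that is, if $\dim K<2L-1$.*

*Proof.* Replacing $(P,P^*)$ by $(z^dP^*,z^{-d}P)$ preserves $u$ and exchanges the two ends, so we may freeze the lower end. By Newton's identities, the following are local coordinates on the frozen harmonics modulo phase, where $0<k<L$:
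$$g_0=\log(x_0x_0^*),\qquad g_k=-\frac1k\sum_{i\in I}z_i^k,\qquad g_{-k}=-\frac1k\sum_{i\notin I}z_i^{-k}.$$
For a perturbation $\delta u$, put $\xi_i=-\delta z_i/z_i$ and $G_I\,\delta u=\delta g\in\mathbb C^{2L-1}$. Then
$$\delta g_k=\sum_{i\in I}\xi_iz_i^k,\qquad \delta g_{-k}=-\sum_{i\notin I}\xi_iz_i^{-k},\qquad \delta g_0=\frac{\delta u_{-d}}{u_{-d}}+\sum_{i\in I}\xi_i.\tag{3}$$
Let $\gamma(z)=(z^k)_{|k|<L}$. If the split $I'$ results from exchanging $i\in I$ with $j\notin I$, then
$$G_{I'}=G_I-\xi_i\,\gamma(z_i)+\xi_j\,\gamma(z_j).\tag{4}$$

Perturbations of the free harmonics correspond bijectively to $\ker G_I$. The rank that we seek is thus $2h-\dim\mathcal N_I$, where $\mathcal N_I=K\cap\ker G_I$. Let $\mathcal C_I$ be the annihilator of $G_IK$. We identify a covector $\theta$ with the Laurent polynomial $\theta(z)=\theta\cdot\gamma(z)$.

Every permutation of the roots is induced by an automorphism fixing $\Bbbk$ and $u$. Hence the dimensions of $\mathcal N_I$ and $\mathcal C_I$ do not depend on $I$.

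Suppose that both spaces are nonzero. The forms $\xi_i$ have no common kernel in $\mathcal N_I$, because $u\notin K$. The evaluations at the $z_i$ have no common kernel in $\mathcal C_I$, because $2L-2<2d$. Moreover, all roots play the same role. We may permute within $I$ and within its complement, and the conjugation $x_i\leftrightarrow\overline{x_i^*}$ exchanges the two sets, the coefficients being real on real signals. Therefore *each* $\xi_i$ is nonzero on $\mathcal N_I$, and *each* evaluation is nonzero on $\mathcal C_I$.

If $\dim\mathcal N_I\ge2$, some $\xi_i,\xi_j$ with $i\in I$ and $j\notin I$ are independent on $\mathcal N_I$. Take $\theta\in\mathcal C_{I'}$. Restricting (4) to $\mathcal N_I$ gives $\theta(z_i)=\theta(z_j)=0$, and then $\theta\in\mathcal C_I$. Thus $\mathcal C_{I'}\subsetneq\mathcal C_I$, a contradiction.

If $\dim\mathcal C_I\ge2$, choose instead $i\in I$ and $j\notin I$ with independent evaluations on $\mathcal C_I$. Pairing (4) with $\mathcal C_I$ gives $\xi_i=\xi_j=0$ on $\mathcal N_{I'}$. Thus $\mathcal N_{I'}\subsetneq\mathcal N_I$, again a contradiction.

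Three cases remain. If $\mathcal N_I=0$, the rank is $2h$. If $\mathcal C_I=0$, it is $\varrho$, and $\varrho\le2h$. If both have dimension one, then $\varrho=2h$ and the rank is $2h-1$. ∎

Assign each harmonic $k\le n$ to the lowest subband containing it, or else assign each to the highest. Let $h_j$ be the number assigned to $B_j$. Under either rule the Jacobian is block triangular, so Lemma 1 gives
$$r(n,m+1)\ge\sum_{h_j\ge1}\min\big(1+r(w_j-1,m),\ 2h_j-1\big).\tag{5}$$
A block with $h_j=w_j$ has rank $\varrho$ and needs no lemma. Note also that $r$ is nondecreasing in both arguments.

## Appendix B: proof of Theorem IV.1, statements 1 and 2

Positive constants $c,C$ may change from line to line.

**The constant $\kappa$.** Each $W_j$ is nondecreasing and 1-Lipschitz, with $W_j(x)\le x$ and $W_{j+1}(qx)=qW_j(x)$. Concatenating rescaled paths therefore gives
$$Z(m+m',\ell+\ell')\ge Z(m,\ell)\,Z(m',\ell').\tag{6}$$
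A geometric series shows that $\sum_j(W_j(x)/x)^{1/2}\le C$. Hence $Z(m,\ell)\le C^mq^{\ell/2}$, and $\kappa>0$.

Because of the overlap, a fixed proportion of $[0,x]$ is covered twice. Thus $\sum_jW_j(x)\ge(1+2\eta)x$ for some $\eta>0$. For small $c$, the terms with $W_j(x)\ge cx$ still sum to at least $(1+\eta)x$. Iterating from $x=a$, and grouping paths by the size of $W_p(a)$, we get
$$(1+\eta)^m\le\sum_{1\le\ell\le Cm}Z(m,\ell)\,q^{1-\ell}.$$
For large $m$, some $Z(m,\ell)$ exceeds $q^\ell$. Hence $\kappa<\infty$.

From now on, $(m_0,\ell_0)$ denotes a pair with $Z_0=Z(m_0,\ell_0)>q^{\ell_0}$.

**Too few layers.** If $(p,j)$ is active, then $W_p(N)\ge1$, and $j$ has $O(\log N)$ possible values. For some $\ell=\log_qN+O(1)$, it follows that
$$r(N,m)\le C\log N\sum_{m'<m}Z(m',\ell).$$
Let $m\le(\kappa-\varepsilon)\log_2N$ and $i=\lfloor\varepsilon\ell/(2Qm_0)\rfloor$. For large $N$ and $m'<m$, we have $(m'+im_0)/(\ell+i\ell_0)<\kappa/Q$. By (2) and (6),
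$$Z(m',\ell)\le q^\ell\,(q^{\ell_0}/Z_0)^i.$$
This proves statement 1.

**Reaching rank $n/\log^2n$.** For large $n$, take $\ell$ maximal with $aq^\ell\le n$, and $i$ maximal with $q^{\ell-i\ell_0}\ge\log^2n$. Concatenate $i$ blocks, each a rescaled copy of one of the $Z_0$ paths. This gives a tree of depth $im_0$ with $Z_0^i$ leaves.

Give each node $v$ a width $x_v$ as follows. Start from $aq^\ell$, apply $W_j$ along each edge, and round down to $aq^{\ell-\nu\ell_0}$ at the end of block $\nu$. Put $n_v=\lfloor x_v\rfloor-3|v|$. Since $x_v\ge a\log^2n$ and $|v|=O(\log n)$, we have $n_v\ge x_v/2$.

Consider a signal with $n_v$ harmonics and an edge $j$ from $v$ to $v'$. Then
$$w_j-1\ge W_j(n_v)-2\ge n_{v'}.$$
If harmonics are assigned to their highest subband, we also have $h_j\ge c\,n_{v'}-1$.

Let $\phi_v$ be $q^{i\ell_0}$ times the fraction of leaves below $v$. At a leaf, $\phi_v\le1$. Elsewhere, $\phi_v$ is the sum of its values at the children. Within block $\nu+1$,
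$$\phi_v\le q^{(i-\nu)\ell_0}\le Cx_v/\log^2n .$$
Hence $\phi_{v'}\le2h_j-1$ on every edge. By (5) and induction from the leaves, $r(n_v,im_0-|v|)\ge\phi_v$ at every internal node. At the root, this gives
$$r(n,m)\ge cn/\log^2n\qquad\text{for } m\ge(m_0/\ell_0)\log_qn.\tag{7}$$

**Amplifying the rank.** Now assign harmonics to their lowest subband. If $h_j\ge1$, then $[1,n]$ contains the whole overlap $B_{j-1}\cap B_j$. Hence $w_j\ge cq^j$ and $h_j\le\theta_0w_j$ for large $j$, with a fixed $\theta_0<1$. Fix $\theta_1\in(\theta_0,1)$, and suppose that
$$1+r(w-1,m)\ge2\theta w\qquad\text{for }w_*\le w\le N.\tag{8}$$
By (7), this holds with $\theta=c/\log^2N$, $w_*=\log^4N$, and $m=\lceil(m_0/\ell_0)\log_qN\rceil$.

The subbands with $w_j<w_*$ receive $O(w_*)$ harmonics in total. For $n\le N$, (5) therefore gives
$$r(n,m+1)\ge2\min(\theta/\theta_0,1)\,(n-Cw_*)-C\log N .$$
Since $\theta w_*\gg\log N$, (8) holds at depth $m+1$ with $\min(\theta/\theta_1,\theta_1)$ in place of $\theta$ and $Cw_*$ in place of $w_*$. After $O(\log\log N)$ repetitions, $\theta=\theta_1$, while $w_*$ is at most a power of $\log N$.

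Take $w=N$, and choose $m_0/\ell_0$ close to $\kappa/Q$. For every $\varepsilon>0$ and all large $w$, we obtain
$$1+r(w-1,m)>2\theta_0w\qquad\text{for }m\ge\lfloor(\kappa+\varepsilon)\log_2w\rfloor .$$
In particular, this inequality holds at full depth for all $w\ge w_0$, where $w_0$ does not depend on $\varepsilon$. Full depth is bounded when $w$ is bounded. Thus, for large $N$ and $m=\lfloor(\kappa+\varepsilon)\log_2N\rfloor$, it holds for all $w_0\le w\le N$.

By Lemma 1, every diagonal block beyond a fixed index now has rank $2h_j$. Hence $r(n,m+1)\ge2n-D$ for all $n\le N$, with an integer $D\ge1$ independent of $\varepsilon$ and $N$. Since $\varepsilon$ is arbitrary, statement 2 follows. ∎

## Appendix C: proof of Theorem IV.1, statement 3

In Appendices C and D, we fix $m\le(\kappa+\varepsilon/2)\log_2N$ such that $r(n,m)\ge2n-D$ for all $n\le N$. We use at most $m+3$ layers. At depth $m+1$, every subband has $\dim K\le D$. Put $L_0=2D(D+1)+6$.

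In the notation of Lemma 1, let $F_I=\langle e^{g_0},(g_k)_{k\ne0}\rangle$. Let $H_I$ be the span of those vectors of $G_IK$ whose coordinates lie in $F_I$.

**Lemma 2.** *If $L,h\ge L_0$, then $H_I$ is contained in the line spanned by the delay direction $G_I(z\,\mathrm du/\mathrm dz)$.*

*Proof.* By Lemma 1, $G_I$ is injective on $K$. Let $K_I\subset K$ be the preimage of $H_I$, and write $F=F_I$. Any $h$ roots of $P$ and $h$ roots of $P^*$ are jointly algebraically independent over $F$. Indeed, they determine the $2h$ free coefficients of $P/x_0$ and $P^*/x_0^*$ by interpolation.

*Step 1: $K_I$ does not depend on $I$.* Choose $2D(D+1)$ disjoint exchanges. Exchange $n$ produces a split $I_n$ and a plane $\Gamma_n$, spanned by $\gamma$ at its two roots. For a set $J$ of exchanges, put
$$\Gamma_J=\sum_{n\in J}\Gamma_n,\qquad A_J=\sum_{n\in J}G_IK_{I_n}\subset G_IK .$$
By symmetry, the dimensions of $A_J$ and of $\Gamma_J\cap G_IK$ depend only on $|J|$.

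The planes $\Gamma_n$ are in direct sum, by Vandermonde's determinant. Considering $D+1$ disjoint sets of size $2D$, we deduce that
$$\Gamma_J\cap G_IK=0\qquad\text{for }|J|\le2D.\tag{9}$$
Also, $\dim A_J\le D$, so this dimension takes the same value at two consecutive sizes $e$ and $e+1$, with $e\le D$. Hence all sets of size $D$ give the same space $A_J=A$, which contains every $G_IK_{I_n}$.

By (4), $A+\Gamma_J=\sum_{n\in J}(H_{I_n}+\Gamma_n)$ when $|J|=D$. This space is defined over the algebraic closure of the field generated by $F$ and the roots involved in $J$. For disjoint $J,J'$ of size $D$, (9) gives
$$A=(A+\Gamma_J)\cap(A+\Gamma_{J'}).$$
Repeating this with two further disjoint sets, we find that $A$ is defined over two independent extensions of $F$, and hence over $F$. So $A\subset H_I$ and $K_{I_n}\subset K_I$. The dimensions are equal and exchanges connect all splits. Thus all $K_I$ equal a single space $K_*$.

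*Step 2: identifying $K_*$.* Take $\delta u\in K_*$ such that $v=G_I\delta u$ has coordinates in $F$. By (4),
$$v-\xi_i\gamma(z_i)+\xi_j\gamma(z_j)\in H_{I'} .$$
By (9) applied to $I'$, this condition determines $(\xi_i,\xi_j)$, which is thus algebraic over $F(z_i,z_j)$. Varying $j$ shows that $\xi_i$ is algebraic over $F(z_i)$ for $i\in I$. Taking differentials over $F$, we may write $\mathrm d\xi_i=\eta_i\,\mathrm dz_i/z_i$. Differentiating (3) gives
$$\sum_{i\in I}z_i^{k-1}(k\xi_i+\eta_i)\,\mathrm dz_i=0\qquad(0<k<L).$$

The $d$ roots in $I$ have transcendence degree $d-L+1$ over $F$. The relations among their differentials are therefore spanned by $\sum_Iz_i^l\,\mathrm dz_i=0$, for $0\le l\le L-2$. So $k\xi_i+\eta_i$ is interpolated on $I$ by a Laurent polynomial with exponents in $[1-k,L-1-k]$.

Subtracting consecutive values of $k$, we get $\xi_i=R_k(z_i)$ on $I$ for $1\le k\le L-2$, where $R_k$ has exponents in $[-k,L-1-k]$. The difference $R_k-R_{k+1}$ vanishes at $d>L$ nonzero points, so it is zero. Intersecting the ranges of exponents yields
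$$\xi_i=\beta_{-1}z_i^{-1}+\beta_0+\beta_1z_i\qquad(i\in I).$$
Interpolating at two disjoint triples of roots shows that the $\beta$'s lie in $F$.

The vectors $\delta u$ under consideration span $K_*$, and the argument applies to every split. Hence a formula of this form holds on every set of $d$ roots. These sets overlap, so the same formula holds on all $2d$ roots.

By (3), $v_{L-1}\in\beta_1\sum_Iz_i^L+F$. This power sum is transcendental over $F$, so $\beta_1=0$. Likewise, $v_{1-L}$ gives $\beta_{-1}=0$. Thus $\delta u-\beta_0z\,\mathrm du/\mathrm dz$ moves no root and is a multiple of $u$. Its mean is zero, so it vanishes. ∎

Choose $j_0$ such that $B_j\cap B_{j+1}$ and $B_{j+1}\setminus B_j$ have at least $L_0$ elements for all $j\ge j_0$. Put $k_0=\min B_{j_0}$. For a signal with $n\le N$ harmonics, a *run* is a sequence of at least $D+1$ consecutive subbands of index at least $j_0$, the first $D+1$ of which lie in $[1,n]$.

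**Lemma 3.** *Consider the coefficients of depth at most $m+1$ issued from a run, as functions of its harmonics. At a generic point, the kernel of their differential is the tangent plane to the $\mathbb T$-orbit. Hence a polynomial in these harmonics is algebraic over these coefficients if and only if it is $\mathbb T$-invariant.*

*Proof.* Let $\mathcal K_j$ be the kernel for the subbands of the run up to $B_j$, as functions of their own harmonics. The first such kernel has dimension at most $D+1$. By Lemma 1, each restriction map $\mathcal K_{j+1}\to\mathcal K_j$ is injective. All dimensions are at least two, so one of the first $D$ maps is bijective.

For this $j$, consider $B_{j+1}$ with $B_j\cap B_{j+1}$ frozen. The space $\mathcal K_j$ has a basis over the field $F_1=\langle c_k:|k|\le\max B_j\rangle$. Each basis vector extends to $B_{j+1}$, so it induces a vector $\delta g\in G_IK$ with coordinates in $F_1$.

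The space $G_IK$ is defined over the extension of $F_I$ by the free coefficients of $P/x_0$ and $P^*/x_0^*$, which are algebraically independent over $F_1$. If we expand $\delta g$ in a basis of $F_1$ over $F_I$, each component therefore lies in $G_IK$. Thus $\delta g\in H_I$.

By Lemma 2, every kernel vector agrees on $B_j\cap B_{j+1}$ with a tangent vector to the orbit. By Lemma 1, applied successively upwards and downwards, their difference vanishes on the whole run. The last assertion follows from the Jacobian criterion. ∎

Now let $c$ be generic, and consider the complex solutions $c'$ of $\mathbf S_pc'=\mathbf S_pc$ up to some depth $m'\ge m+1$. They form finitely many irreducible components. By the theorem on the dimension of fibers, each has dimension at least $2N-r(N,m')$. A generic point $c'$ of a component therefore has transcendence degree $2N$ over $\Bbbk$, and is itself generic.

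By Lemma 3, the invariants
$$c'_kc'_{-k},\qquad c'_{k-1}c'_{k+1}(c'_{-k})^2\tag{10}$$
formed from harmonics $k_0,\dots,N$ are algebraic over the coefficients of $c$. They are thus constant and nonzero on the component. These invariants determine a $\mathbb T$-orbit, so each component projects into a single orbit. Finally, two real spectra in such an orbit differ by (1). This proves statement 3. ∎

## Appendix D: proof of Theorem V.1

Say that $(c,c')$ is *matched* at a given depth if $c$ is generic, $c'$ lies in the $\mathbb T$-orbit of a generic signal, and their coefficients agree up to that depth. By the end of Appendix C, it suffices to treat pairs matched at depth $m+3$. We need two observations.

**(O1)** Suppose that a pair matched at depth $m+1$ agrees on the first $L_0$ harmonics of $B_j$, with $j\ge j_0$. Then the harmonics of $c'$ from $\min B_j$ upwards are algebraic over the corresponding harmonics of $c$. Indeed, by Lemma 1, the free harmonics in each successive subband are an isolated solution of polynomial equations in quantities already known to be algebraic.

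**(O2)** Take a block of at least $\ell+1$ consecutive harmonics in a generic subband. Then $u_{\pm1},\dots,u_{\pm\ell}$ are algebraically independent over the harmonics outside the block. Indeed, let $i$ be its first index, and let $x_i=x_i^*=s\to\infty$. The Jacobian with respect to the next $\ell$ harmonics is $s\,\mathrm{Id}+O(1)$.

**Lemma 4.** *There is a constant $k_1$ with the following property. Let $(c,c')$ have $n\le N$ harmonics and be matched at depth $m+2$. Let $k_1\le k\le n$, and let $B$ be the lowest subband containing $k$. If $c$ and $c'$ agree on the harmonics of $B$ below $k$, they agree at $k$.*

*Proof.* Write $f_{\pm l}$ and $f'_{\pm l}$, for $l\in B\cap[1,n]$, for the filtered harmonics. We have $\min B\le(qa/b)k+1$, where $qa/b<1/q$. Call $e\in(\min B,k]$ a *cut* if the harmonics of $f'$ from $e$ upwards are algebraic over the corresponding harmonics of $f$.

Suppose that $e$ is a cut. The equalities between coefficients issued from $B$ are then polynomial identities in the common harmonics below $e$. Choose $i\in[\min B,e)$. In these identities, set the harmonics below $i$ to zero and set $f_{\pm i}=s$. Then
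$$u_{\pm\ell}=sf_{\pm(i+\ell)}+O(1)\qquad(\ell\ge1),$$
and likewise for $u'$. Comparing leading powers of $s$ shows that the shifted signals
$$(f_{\pm(i+\ell)})_{\ell\ge1},\qquad(f'_{\pm(i+\ell)})_{\ell\ge1}\tag{11}$$
are matched at depth $m+1$. They agree below harmonic $k-i$.

Apply (O1) to the highest subband starting at or below $k-L_0$. For large $k$, this gives a cut $e_1$ with $k-e_1\le(1-1/q)k+O(1)$. Unless $k-e_1$ is bounded already, apply (O1) in the same way to (11), with $i=e_1-1$. In either case, we get a cut $e_2$ with
$$k-e_2\le(1-1/q)^2k+O(1).$$
Therefore $k-i$ can be any integer between $(1-1/q)^2k+O(1)$ and $(1-qa/b)k-1$. Since $q\le2$,
$$1-qa/b>1-1/q\ge q(1-1/q)^2.$$
We can thus choose $i$ so that $k-i$ is the largest element of some subband, whose width tends to infinity with $k$.

In that subband, the filtered versions of (11) differ at most in their last harmonic. Put $\Delta=x'_d-x_d$ and $\Delta^*=x'^*_d-x_d^*$. Equality of the means gives $x'_dx'^*_d=x_dx_d^*$.

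Let $\tilde u$ be the squared modulus with the last harmonic removed. For a second-layer subband $J$ with squared gains $\omega_\ell>0$, equality of the second-order coefficients now reads
$$\Delta\sum_{\ell\in J}\omega_\ell\,x^*_{d-\ell}\,\tilde u_{-\ell}+\Delta^*\sum_{\ell\in J}\omega_\ell\,x_{d-\ell}\,\tilde u_\ell=0 .$$
Take two fixed, disjoint, nonempty subbands $J$. For large $d$, the four sums are algebraically independent by (O2). The determinant of the system is therefore nonzero, and $\Delta=\Delta^*=0$. ∎

It remains to find one subband from which this induction can start.

*Step 1: separating variables.* Fix $\ell_1=\max B_{j_1}$, with $j_1\ge j_0+D$ and $\ell_1\ge k_1$. Partition a subband $B_j$ into three consecutive blocks:
$$X=B_j\setminus B_{j+1},\qquad M=B_{j-1}\cap B_{j+1},\qquad Y=B_j\setminus B_{j-1}.$$
Since $b>q^2a$, we can fix $j\ge j_0+D+1$ so that each block has more than $\ell_1$ elements. For large $N$, there is a run ending at $B_{j-1}$ and a run starting at $B_{j+1}$.

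Let $E$ be the algebraic closure of the field generated over $\Bbbk$ by the harmonics of $c$ outside $X\cup Y$. Let $E_X$ and $E_Y$ be the algebraic closures obtained by adjoining to $E$ the harmonics in $X$ and in $Y$, respectively.

Act on $c'$ by $\mathbb T$ so that $c'_l=c_l$ for two consecutive positive indices $l\in M$. Lemma 3 and (10), applied to both runs, show that the harmonics of $c'$ lie in $E_X$ on $X$, in $E_Y$ on $Y$, and in $E_X\cap E_Y=E$ on $M$.

*Step 2: slow beats are related linearly.* Let $u,u'$ be the squared moduli in $B_j$. Their nonconstant parts are matched at depth $m+2$. No lag up to $\ell_1$ connects $X$ to $Y$. Hence, on $0<|\ell|\le\ell_1$,
$$u=\alpha+\beta,\qquad u'=\alpha'+\beta',$$
where $\alpha,\alpha'$ have entries in $E_X$ and $\beta,\beta'$ have entries in $E_Y$. By (O2), $(\alpha,\beta)$ is algebraically independent over $E$.

Summing the first-order coefficients of the subbands up to $B_{j_1}$ gives a nondegenerate quadratic form, with matrix $\Omega$, that takes equal values at $u$ and $u'$. Differentiate this equality once in the variables of $X$ and once in those of $Y$:
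$$(\partial_X\alpha')^{\mathsf T}\,\Omega\,\partial_Y\beta'=(\partial_X\alpha)^{\mathsf T}\,\Omega\,\partial_Y\beta .$$
The right side has rank $2\ell_1$. Hence $\partial_X\alpha'=\Lambda\,\partial_X\alpha$ and $\partial_Y\beta'=\tilde\Lambda\,\partial_Y\beta$, where $\Lambda$ has entries in $E_X$, $\tilde\Lambda$ has entries in $E_Y$, and $\Lambda^{\mathsf T}\Omega\tilde\Lambda=\Omega$. This relation puts the entries of both matrices in $E$.

Thus $u'-\Lambda\alpha-\tilde\Lambda\beta$ has entries in $E$. Substituting into the quadratic form and comparing coefficients in $(\alpha,\beta)$, we find $\tilde\Lambda=\Lambda$ and $u'=\Lambda u$ on these lags.

*Step 3: identifying the linear map.* These lags of $u$ are algebraically independent over $E$. So $\Lambda$ preserves, as polynomials, all coefficients of depth at most $m+2$ issued from subbands up to $B_{j_1}$. The first-order ones show that $\Lambda$ preserves the span of the coordinates of each such subband. By Lemma 3, it then preserves the ring of $\mathbb T$-invariant polynomials in harmonics $k_0,\dots,\ell_1$.

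The invariant quadratic forms of rank two are the multiples of the $u_\ell u_{-\ell}$. Therefore $u'_\ell=\lambda_\ell u_{\pi(\ell)}$ for a permutation $\pi$ with $\pi(-\ell)=-\pi(\ell)$. The invariants $u_{\ell-1}u_{\ell+1}u_{-\ell}^2$ force $\pi$ to be affine and of constant sign on $[k_0,\ell_1]$. As $|\pi|$ preserves each subband, $\pi=\pm\mathrm{id}$. Since $\widehat\psi$ is real, we may reverse time in $c'$ and assume $\pi=\mathrm{id}$.

The first-order coefficients give $\lambda_\ell\lambda_{-\ell}=1$. Next, consider a path whose first subband contains $\ell-1,\ell,\ell+1$ and whose second contains $1$. Its coefficient includes the monomial $u_{\ell-1}u_{\ell+1}u_{-\ell}^2$, so $\lambda_{\ell-1}\lambda_{\ell+1}=\lambda_\ell^2$. Thus $\lambda_\ell=\zeta\tau^\ell$ with $\zeta,\tau\in E$, and acting on $c'$ by $\mathbb T$ makes $\tau=1$.

After undoing the phase $\zeta$, we apply Lemma 4 repeatedly to $(u,u')$ and obtain
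$$u'_{\pm\ell}=\zeta^{\pm1}u_{\pm\ell}\qquad(k_0\le\ell\le d),\tag{12}$$
where $d=|B_j|-1$.

*Step 4: returning to the tone.* Index $B_j$ by $0,\dots,d$, and use subscripts for the parts of $P$ and $P^*$ on each block. Let $\partial_1$ and $\partial_2$ be derivatives in a variable of $X$ and in a variable of $Y$, respectively. By (12),
$$\partial_1P'^*_X\,\partial_2P'_Y=\zeta\,\partial_1P^*_X\,\partial_2P_Y,\qquad \partial_1P'_X\,\partial_2P'^*_Y=\zeta^{-1}\,\partial_1P_X\,\partial_2P^*_Y .$$
For the variables $x_i^*$ and $x_n$, with $i\in X$ and $n\in Y$, the first right side is $\zeta z^{n-i}$. Both factors on the left are thus monomials:
$$\frac{\partial P'_Y}{\partial x_n}=\mu z^{n+s},\qquad\frac{\partial P'^*_X}{\partial x_i^*}=\frac\zeta\mu\,z^{-i-s}.$$
Here $\mu\in E$ and $s\in\mathbb Z$ do not depend on $i$ or $n$. Since $Y+s\subset Y$, we have $s=0$. The second identity likewise gives $\partial P'^*_Y/\partial x_n^*\ne0$, and then $\partial P'_X/\partial x_i^*=0$. Consequently, for $i\in X$,
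$$\frac{\partial u'}{\partial x_i^*}=\frac\zeta\mu\,z^{-i}P',\qquad\frac{\partial u}{\partial x_i^*}=z^{-i}P .$$

Taking $i=0$ and using (12) gives $x'_\ell=\mu x_\ell$ for $\ell\ge k_0$. Taking $i=k_0$ and using $u'_0=u_0$ gives $\zeta=1$. Symmetrically, $x'^*_\ell=\tilde\mu x_\ell^*$ for $\ell\ge k_0$, with $\tilde\mu\in E$. Differentiating this relation at $\ell=k_0$ gives $\tilde\mu=1/\mu$.

After one more action of $\mathbb T$, the signals therefore agree on $B_j$, except possibly on its first $k_0$ harmonics. In particular, they agree on $B_j\cap B_{j+1}$. Lemma 4 extends the agreement to every higher harmonic. This proves the theorem with $k_*=\min B_{j+1}$. ∎
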